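\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\TFB}{T_{\operatorname{FB}}}
\newcommand{\TDR}{T_{\operatorname{DR}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\title{A short proof of the range formula\\ for the forward-backward operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $A$ be firmly nonexpansive and let $B$ be maximally monotone. Moursi proved that the forward-backward and Douglas--Rachford operators of $(A,B)$ have the same set of displacements, and that in finite dimensions this set is nearly equal to $\ran A+\ran B$. We give an elementary proof. It rests on a one-line inequality: up to an additive constant in the squared norm, a firmly nonexpansive operator is dominated by the translation that agrees with it at any chosen point. This inequality passes to compositions, and the contraction principle does the rest. The argument also applies to compositions of averaged operators on any Hilbert space.
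\end{abstract}

\section{Introduction}

In what follows,
\[
\boxed{\quad X\text{ is a real Hilbert space}\quad}
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. We are given two maximally monotone operators $A$ and $B$ on $X$, and we suppose that\footnote{Maximal monotonicity of $A$ is then automatic; see \cite[Example~20.27]{BC}.}
\[
\boxed{\quad A\colon X\to X\text{ is firmly nonexpansive.}\quad}
\]
Two standard ways to look for a point of $Z:=(A+B)^{-1}0$ are to iterate the \emph{forward-backward} operator or the \emph{Douglas--Rachford} operator,
\[
\TFB:=J_B(\Id-A),\qquad \TDR:=\Id-J_A+J_BR_A.
\]
When $Z$ is empty, one turns to the \emph{normal problem} of \cite{BHM14}, which is defined through the range of the displacement map. The main result of Moursi's paper \cite[Theorems~4.2 and~5.3]{M18} identifies this range:
\begin{equation}\label{e:main}
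\ran(\Id-\TDR)=\ran(\Id-\TFB)\simeq\ran A+\ran B.
\end{equation}
Here $\simeq$ means equality of closures and of relative interiors, and this part of \eqref{e:main} is stated for finite-dimensional $X$.

The earlier proofs known to us all pass through the theory of $3^*$ monotone operators of Brezis and Haraux \cite{BH}. In \cite{M18}, the near equality is imported from \cite[Theorem~5.2]{BHM16}. That theorem uses the sum theorem for maximally monotone operators, the Brezis--Haraux theorem in the form given in \cite{BMW}, and the calculus of nearly convex sets. Bauschke and Moursi \cite{BM20} and Moursi \cite{M22} later obtained equality of the closures in every Hilbert space, and Sipo\c{s} \cite{Sipos} analyzed \cite{BM20} quantitatively.

The closest work, and the shortest route to \eqref{e:main} that we know of, is due to B\`ui \cite[Theorem~14 and Remark~15(ii)]{Bui}. He treats $\TDR$ in any Hilbert space. His argument combines the $3^*$ monotonicity of $A$, the maximal monotonicity of $\Id-\TDR$, and an identity coupling the two resolvents at suitably matched base points (compare \cite[Lemma~2.1]{M22}). It then quotes \cite[Lemmes~1 and~$1'$]{BH} for the closure and for the relative interior.

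\emph{Our aim is to prove \eqref{e:main} from the definitions, treating the two factors of $\TFB$ one at a time.} The note offers the following.
\begin{itemize}
\item[\bf R1] Lemma~\ref{l:key} compares a firmly nonexpansive operator with a translation. Its two sides have the same form, so it can be applied twice in a row. This replaces $3^*$ monotonicity, the maximality of auxiliary operators, and the coupling of the resolvents.
\item[\bf R2] Theorems~\ref{t:DR} and~\ref{t:main} contain all assertions of \cite[Theorems~4.2 and~5.3]{M18}. Beyond the two classical facts that make the objects well defined, their proofs use only the contraction principle and the Bolzano--Weierstrass theorem.
\item[\bf R3] With one step changed, the proof works in any Hilbert space and for any number of averaged factors (Theorem~\ref{t:comp}).
\end{itemize}
Once R1 is available, we regularize the equation and test its solution against each point of $\ran A+\ran B$. This idea belongs to Brezis and Haraux \cite{BH}, and the contractions we use are Browder's \cite{Browder}. Here the step takes a few lines, and we give it in full. Our contribution is the proof rather than the statements; the results of \cite{BHM16,M22,Bui} on $\TDR$ also cover $3^*$ monotone operators that lie outside our setting.

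Section~\ref{s:ineq} contains the inequality. Section~\ref{s:FB} proves the equality in \eqref{e:main}, and Section~\ref{s:range} proves the near equality. Section~\ref{s:comp}, which is not needed for either, gives the extension.

\subsection*{Notation}
We write $J_B:=(\Id+B)^{-1}$ and $R_B:=2J_B-\Id$. For $C\subseteq X$, the set $\ri C$ is the interior of $C$ relative to its closed affine hull, and $C\simeq C'$ means that $\overline C=\overline{C'}$ and $\ri C=\ri C'$. An operator is \emph{affine} if its graph is an affine subspace of $X\times X$. Results of \cite{M18} are numbered as in the arXiv version.

\section{An inequality for averaged and firmly nonexpansive operators}
\label{s:ineq}

An operator $S\colon X\to X$ is \emph{averaged}\footnote{Inequality \eqref{e:av} with $\kappa=\alpha/(1-\alpha)$ is the usual characterization of the operators $(1-\alpha)\Id+\alpha N$ with $N$ nonexpansive and $0<\alpha<1$; see \cite[Lemma~2.1]{Comb}.} if there is $\kappa>0$ such that, for all $x,y\in X$,
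\begin{equation}\label{e:av}
\norm{Sx-Sy}^2+\kappa^{-1}\norm{(x-Sx)-(y-Sy)}^2\le\norm{x-y}^2.
\end{equation}
It is \emph{firmly nonexpansive} if \eqref{e:av} holds with $\kappa=1$, which is the only case needed before Section~\ref{s:comp}. Clearly averaged operators are nonexpansive, and $S$ is firmly nonexpansive if and only if $\Id-S$ is.

\begin{fact}[Minty]\label{f:minty}
The resolvent of a maximally monotone operator on $X$ is a single-valued firmly nonexpansive operator defined on all of $X$.
\end{fact}
\begin{proof}
See \cite{Minty} or \cite[Chapter~23]{BC}.
\end{proof}

The next fact serves only to define the minimal displacement vector.

\begin{fact}[Pazy]\label{f:pazy}
If $T\colon X\to X$ is nonexpansive, then $\overline{\ran}(\Id-T)$ is convex. It therefore has a unique element $v_T$ of least norm.
\end{fact}
\begin{proof}
See \cite{Pazy}.
\end{proof}

\begin{lemma}[\bf comparison with a translation]\label{l:key}
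Let $S\colon X\to X$ satisfy \eqref{e:av}, let $y\in X$, and set $d:=y-Sy$. Then, for all $x,c\in X$,
\[
\norm{Sx+c}^2\le\norm{x-d+c}^2+\kappa\norm{Sy+c}^2.
\]
\end{lemma}
\begin{proof}
Set $p:=Sx+c$, $q:=Sy+c$ and $e:=x-Sx-d$. Then $p+e=x-d+c$ and $p-q+e=x-y$. By \eqref{e:av},
\begin{align*}
\norm{p+e}^2-\norm p^2
&=\norm{p-q+e}^2-\norm{p-q}^2+2\innp{q,e}\\
&\ge\kappa^{-1}\norm e^2+2\innp{q,e}\ge-\kappa\norm q^2.\qedhere
\end{align*}
\end{proof}

\section{The forward-backward operator and the perturbed problems}
\label{s:FB}

In this section and the next we abbreviate
\[
\boxed{\quad T:=\TFB,\qquad D:=\ran(\Id-T),\qquad R:=\ran A+\ran B.\quad}
\]
The operator $T$ is nonexpansive, being a composition of two firmly nonexpansive operators. For $x,w\in X$, the definition of $J_B$ gives
\begin{equation}\label{e:pert}
x-Tx=w\iff x-w=J_B(x-Ax)\iff w\in Ax+B(x-w).
\end{equation}
The last inclusion is the \emph{$w$-perturbed problem} of \cite{BHM14}. Its solution set is thus $\Fix(w+T)$, as observed in \cite[Proposition~4.1]{M18}. The choice $w=0$ gives $Z=\Fix T$, and the choice $w=v_T$ gives the normal problem.

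\begin{theorem}[{\cite[Theorem~4.2]{M18}}]\label{t:DR}
We have $\ran(\Id-\TDR)=D\subseteq R$ and $v_{\TDR}=v_{\TFB}$.
\end{theorem}
\begin{proof}
The inclusion follows from \eqref{e:pert}. Next we use Minty's change of variables $u=x+Ax$, as is done in \cite{BM20,Sipos}. We have $J_Au=x$ and $R_Au=x-Ax$, so
\[
u-\TDR u=J_Au-J_BR_Au=x-Tx.
\]
As $x$ runs through $X$, so does $u$, by Fact~\ref{f:minty}. Hence the two ranges coincide, and so do the elements of least norm in their closures.
\end{proof}

\section{The range formula}
\label{s:range}

\begin{proposition}\label{p:est}
For every $w\in X$ and $r\in R$ there is a constant $K$ such that
\begin{equation}\label{e:est}
(\forall x\in X)\qquad\norm{Tx+w}^2\le\norm{x-r+w}^2+K.
\end{equation}
\end{proposition}
\begin{proof}
Write $r=Ay+b$ with $b\in Bz$, so that $J_B(z+b)=z$. Apply Lemma~\ref{l:key} first to $J_B$, with base point $z+b$ and $c=w$, and then to $\Id-A$, with base point $y$ and $c=w-b$:
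\begin{align*}
\norm{Tx+w}^2&\le\norm{(x-Ax)-b+w}^2+\norm{z+w}^2\\
&\le\norm{x-r+w}^2+\norm{y-r+w}^2+\norm{z+w}^2.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[{\cite[Theorem~5.3]{M18}}]\label{t:main}
Suppose that $X$ is finite-dimensional. Then:
\begin{enumerate}
\item\label{i:ne} $\ran(\Id-\TFB)\simeq\ran A+\ran B$.
\item\label{i:aff} If $A$ and $B$ are affine, then $\ran(\Id-\TFB)$ is closed and equals $\ran A+\ran B$.
\item\label{i:surj} If $A$ or $B$ is surjective, then $\ran(\Id-\TFB)=X$ and $\Fix\TFB=Z\ne\varnothing$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{e:chain}
\ri R\subseteq D\subseteq R\subseteq\overline D.
\end{equation}
The middle inclusion is in Theorem~\ref{t:DR}. Fix $w\in R$. For $n\ge1$, let $x_n$ be the fixed point of the contraction $\frac n{n+1}(w+T)$. Then $Tx_n+w=(1+\frac1n)x_n$, and hence
\begin{equation}\label{e:xn}
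w-\tfrac1nx_n=x_n-Tx_n\in D.
\end{equation}
For $r\in R$, inequality \eqref{e:est} yields $(1+\frac2n)\norm{x_n}^2\le\norm{x_n-(r-w)}^2+K$. Expanding the square, we find a constant $M_r$, independent of $n$, such that
\begin{equation}\label{e:test}
\tfrac1n\norm{x_n}^2+\innp{x_n,r-w}\le M_r.
\end{equation}
Each term on the left gives one of the two remaining inclusions.

\emph{The inclusion $R\subseteq\overline D$.} Taking $r=w$ in \eqref{e:test} gives $\norm{x_n/n}^2\le M_w/n\to0$. So $w\in\overline D$ by \eqref{e:xn}.

\emph{The inclusion $\ri R\subseteq D$.} Suppose that $w\in\ri R$, and set $V:=\operatorname{span}(R-w)$. Since $D\subseteq R$, \eqref{e:xn} shows that $x_n\in V$. Choose an orthonormal basis $(e_i)$ of $V$ and $\delta>0$ such that all the points $w\pm\delta e_i$ lie in $R$. Taking these points for $r$ in \eqref{e:test} bounds every coordinate $\innp{x_n,e_i}$ from above and from below. Thus $(x_n)$ has a cluster point $x$, and \eqref{e:xn} gives $w=x-Tx\in D$. This proves \eqref{e:chain}.

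\ref{i:ne}: By \eqref{e:chain}, the sets $D$ and $R$ have the same closure, hence the same closed affine hull. Taking interiors in that hull in $\ri R\subseteq D\subseteq R$ gives $\ri D=\ri R$.

\ref{i:aff}: The graph of $J_B$ is the image of the graph of $B$ under the linear map $(z,b)\mapsto(z+b,z)$. So $J_B$ and $T$ are affine. Then $D$ is an affine subspace, hence closed, and \eqref{e:chain} gives $D=R$.

\ref{i:surj}: Here $R=X$, so $D=X$ by \eqref{e:chain}. In particular $0\in D$, and \eqref{e:pert} gives $Z=\Fix T\ne\varnothing$.
\end{proof}

Near equality in Theorem~\ref{t:main}\ref{i:ne} cannot be improved to equality; see \cite[Example~5.4]{M18}.

\section{Compositions of averaged operators}
\label{s:comp}

We now allow $X$ to have any dimension.

\begin{theorem}\label{t:comp}
Let $S_1,\dots,S_m\colon X\to X$ be averaged. Then
\[
\ran(\Id-S_m\cdots S_1)\simeq\ran(\Id-S_1)+\dots+\ran(\Id-S_m).
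\]
\end{theorem}
\begin{proof}
Set $T:=S_m\cdots S_1$, and call the two sides $D$ and $R$. Then $T$ is nonexpansive, and telescoping $x-Tx$ gives $D\subseteq R$. Let $w\in X$ and $r=d_1+\dots+d_m$ with $d_i\in\ran(\Id-S_i)$. Apply Lemma~\ref{l:key} to $S_m,\dots,S_1$ in turn, taking $d=d_i$ and $c=w-\sum_{j>i}d_j$ for $S_i$. This gives \eqref{e:est}.

The derivations of \eqref{e:xn}, of \eqref{e:test} and of $R\subseteq\overline D$ used only these three properties, and \eqref{e:chain} implies $D\simeq R$ as before. It remains to show that each $w\in\ri R$ lies in $D$.

The points $x_n$ lie in $V:=\overline{\operatorname{span}}(R-w)$. For each $u\in V$ there is $\delta>0$ with $w\pm\delta u\in R$, so $(\innp{x_n,u})$ is bounded by \eqref{e:test}. By the uniform boundedness principle in $V$, the sequence $(x_n)$ is bounded, and a subsequence converges weakly to some $x$. We finish with the usual demiclosedness argument \cite{Opial}. Set $h:=x-Tx-w$. By \eqref{e:xn},
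\[
\norm{x_n-x+h}=\norm{Tx_n-Tx-\tfrac1nx_n}\le\norm{x_n-x}+\tfrac1n\norm{x_n}.
\]
Squaring gives $\norm h^2+2\innp{x_n-x,h}\le C/n$ for some constant $C$. Passing to the limit along the subsequence, we get $h=0$. Hence $w\in D$.
\end{proof}

\begin{remark}\rm
Take $S_1=\Id-A$ and $S_2=J_B$, and note that $\ran(\Id-J_B)=\ran B$. It follows that parts \ref{i:ne} and \ref{i:surj} of Theorem~\ref{t:main} hold in every Hilbert space. In Theorem~\ref{t:comp}, equality of the closures is due to Bauschke and Moursi \cite[Theorem~4.1]{BM20}, who allow one factor to be merely nonexpansive. Near equality for two factors is contained in \cite[Example~16]{Bui}.
\end{remark}

\begin{remark}[\bf compositions of projectors]\rm
Let $T=P_m\cdots P_1$, where $P_i$ is the projector onto a nonempty closed convex set. Lemma~\ref{l:key} with $y=P_i0$ and $c=0$ gives
\[
\norm{Tx}^2\le\norm x^2+K,\qquad K:=\sum_{i=1}^m\norm{P_i0}^2.
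\]
The solution of $Tx_n=(1+\frac1n)x_n$ therefore satisfies
\[
\norm{x_n-Tx_n}^2=\frac{\norm{x_n}^2}{n^2}\le\frac K{2n+1}.
\]
This reproves Bauschke's theorem \cite{B03} that $\inf_x\norm{x-Tx}=0$, whether or not the sets intersect.
\end{remark}

\end{document}
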